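# RANDOM MAPS FOR DOEBLIN CHAINS ON ANALYTIC SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. On a standard Borel space every Markov chain is generated by jointly measurable i.i.d. random maps. Under a one-step Doeblin condition the maps can be chosen so that the method of Propp and Wilson succeeds. We prove that each of these two properties characterizes the standard Borel spaces among analytic (Souslin) metric spaces. Every other analytic metric space carries a Feller Doeblin chain no power of which is generated by jointly measurable random maps, whatever probability space indexes them.

The proof uses Borel determinacy and no axioms beyond ZFC. Under projective determinacy the characterization extends to projective spaces. It does not extend to universally measurable spaces.

*Key words and phrases.* Perfect sampling; Iterated function systems; Analytic sets; Borel determinacy.

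## 1. INTRODUCTION

The perfect sampling method of Propp and Wilson [18] starts from random maps that move all states of a Markov chain at once. This paper asks on which state spaces such maps are always available.

Let $X$ be a nonempty separable metric space with Borel $\sigma$-algebra $\mathcal B$. A transition probability $\mathbf P$ on $X$ satisfies Doeblin's condition if, for some probability measure $\nu$ and some $0<\alpha<1$,

$$\mathbf P(x,\cdot)\ge \alpha\nu(\cdot),\qquad x\in X. \tag{1}$$

Call $X$ *standard* if it is Borel isomorphic to a Borel subset of the line. For standard $X$, Athreya and Stenflo [1, Proposition 3 and Theorems 1 and 2] proved the following:

(i) every transition probability is generated by i.i.d. random maps $w_s:X\to X$, with $w_s(x)$ jointly measurable in $x$ and $s$;

(ii) under (1), the maps can be chosen so that the Propp–Wilson method succeeds.

Statement (i) goes back to Kifer [14] and is a case of the randomization lemma [12, Lemma 3.22]. For (ii) see also [17] and [7]. Other work on such representations concerns the regularity of the maps [4], [11] or their coalescence [8]. We know of no earlier converse to (i) or (ii).

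The natural next class of state spaces consists of the *analytic* ones, the continuous images of Polish spaces. Much of probability theory carries over to them, because each probability measure on such a space is concentrated on a $\sigma$-compact subset. Our main result is that (i) and (ii) do not carry over to a single new analytic space. If $X$ is analytic and not standard, then for any $\alpha$ and $\nu$ there is a Feller transition probability satisfying (1), no power of which is generated by jointly measurable random maps.

We also show that under projective determinacy (i) and (ii) fail on every projective space that is not standard, while they do hold on some non-standard universally measurable spaces. All these results concern maps defined on the whole state space, as in [1]. On an analytic space one can still sample from the stationary distribution after discarding a null set of states (Remark 4).

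There are two relevant precedents. Blackwell and Ryll-Nardzewski [3] used the failure of Borel uniformization to rule out everywhere proper conditional distributions. A related diagonal argument gives one analytic space on which (i) fails (Example 1). One example does not settle the general case, since the statement that all non-Borel analytic sets are Borel isomorphic is equivalent to analytic determinacy [9], [20], which ZFC does not prove. Closer to our proof is the theorem of Reimann and Slaman [19], obtained from Borel determinacy, that all but countably many binary sequences are random for some non-atomic measure. Our main result contains this theorem (Remark 5).

Section 2 contains definitions, the facts we quote, and the characterization. Its main implication is proved in Section 3. Section 4 gives two examples and the extension to projective spaces.

## 2. ITERATED FUNCTION SYSTEMS ON SEPARABLE METRIC SPACES

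We write $\mathbb N=\{0,1,\dots\}$, $\mathcal C=\{0,1\}^{\mathbb N}$ and $\mathcal N=\mathbb N^{\mathbb N}$. A subscript on a subset of a product denotes a section.

### 2.1. Representations

As in [1], an *IFS representation* of $\mathbf P$ consists of an arbitrary probability space $(S,\mathcal S,\mu)$ and a $\mathcal B\otimes\mathcal S$-measurable map $w:X\times S\to X$ such that

$$\mathbf P(x,A)=\mu(s:w(x,s)\in A),\qquad x\in X,\ A\in\mathcal B .$$

Put $w_s=w(\cdot,s)$ and let $I_1,I_2,\dots$ be independent with law $\mu$. The representation is *successful* if, outside a null set, $w_{I_1}\circ\cdots\circ w_{I_n}$ is a constant function for all large $n$. This is condition (A) of [1].

The index space cannot simply be assumed standard, but the following substitute suffices.

**Proposition 1.** *Let $D$ be a subset of a Polish space $D'$, let $E$ be Polish, and let $f:D\times S\to E$ be jointly measurable. There are a measurable map $\theta:S\to\mathcal C$ and a Borel map $W:D'\times\mathcal C\to E$ with*

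$$f(q,s)=W(q,\theta(s)),\qquad q\in D,\ s\in S .$$

*If $\lambda$ is the law of $\theta$, then every analytic subset of $\mathcal C$ disjoint from $\theta(S)$ is $\lambda$-null.*

*Proof.* The preimages under $f$ of a countable base of $E$ involve only countably many sets $S_0,S_1,\dots\in\mathcal S$. Let $\theta(s)=(1_{S_n}(s))_{n}$. Then $f$ is measurable for the $\sigma$-algebra generated by $(q,s)\mapsto(q,\theta(s))\in D'\times\mathcal C$, and the factorization lemma [12, Lemma 1.13] gives $W$. An analytic set is $\lambda$-measurable. If it misses $\theta(S)$, all its Borel subsets are null. □

Call a transition probability $\mathbf Q$ on $X$ *remote* if, for every transition probability $\mathbf R$ on $X$ that has an IFS representation, there is an $x$ at which $\mathbf R(x,\cdot)$ and $\mathbf Q(x,\cdot)$ are mutually singular. A remote $\mathbf Q$ thus has the largest possible uniform total variation distance from every representable transition probability.

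**Proposition 2.** *Let $\mathbf Q$ be remote on $X$.*

*(i) For any $0<\alpha<1$ and any $\nu$, no power $\mathbf P^n$, $n\ge1$, of*

$$\mathbf P(x,\cdot)=\alpha\nu+\tfrac{1-\alpha}{2}\,\delta_x+\tfrac{1-\alpha}{2}\,\mathbf Q(x,\cdot) \tag{2}$$

*has an IFS representation.*

*(ii) If $X$ is Borel isomorphic to a Borel subset of a separable metric space $X'$, then $X'$ carries a remote transition probability.*

*Proof.* (i) We have $\mathbf P^n(x,\cdot)\ge(\frac{1-\alpha}2)^n\mathbf Q(x,\cdot)$, so these two measures are not mutually singular at any $x$.

(ii) We may assume that $X$ is a Borel subset of $X'$. Extend $\mathbf Q$ by $\mathbf Q(x,\cdot)=\delta_x$ for $x\notin X$. Given a representation of $\mathbf R$ on $X'$, restrict it to $X\times S$ and replace all values outside $X$ by one fixed point of $X$. The result represents a transition probability $\mathbf R'$ on $X$ with $\mathbf R'(x,\cdot)\ge\mathbf R(x,\cdot\cap X)$. At a point where $\mathbf R'$ is singular to $\mathbf Q$, so is $\mathbf R$. □

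### 2.2. Analytic state spaces

The following facts can be found in [13]. A set is coanalytic if its complement is analytic.

(D1) A subset of a Polish space is standard if and only if it is Borel, and this holds if and only if it is both analytic and coanalytic. A Borel injection between Polish spaces is a Borel isomorphism onto a Borel set.

(D2) For every Polish space $E$ there is an analytic set $\mathcal U\subseteq\mathcal C\times E$ whose sections $\mathcal U_a$ include all analytic subsets of $E$. Such a set is called universal. The same holds for coanalytic sets.

(D3) A tree is a set of finite sequences from $\mathbb N$ closed under initial segments. It is well-founded if it has no infinite branch, and it then has a countable ordinal rank. For each countable ordinal $\xi$, the well-founded trees of rank at most $\xi$ form a Borel set. Every coanalytic subset of $\mathcal N$ or of $\mathcal C\times\mathcal C$ has the form $\{y:T(y)\text{ is well-founded}\}$, where $\{y:t\in T(y)\}$ is clopen for each finite sequence $t$.

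(D4) Call a map $e$ on finite sequences *increasing from $T$ to $T'$* if $e(t)\subsetneq e(t')\in T'$ whenever $t\subsetneq t'\in T$. Such a map exists if $T$ and $T'$ are well-founded and the rank of $T$ is at most that of $T'$.

(D5) (Novikov–Kondô.) Every coanalytic subset $R$ of a product of two Polish spaces contains a coanalytic set $R^*$ such that $R^*_a$ is a single point whenever $R_a\neq\emptyset$.

(D6) (Martin [15].) If two players alternately choose moves from countable sets, and the set of infinite plays won by the second player is Borel, then one of them has a winning strategy.

We compare four conditions on $X$.

(S): $X$ is standard.

(R): Every transition probability on $X$ has an IFS representation.

(PW): Every transition probability on $X$ satisfying Doeblin's condition has a successful IFS representation.

(F): Every Feller transition probability on $X$ satisfying Doeblin's condition has a power with an IFS representation.

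**Theorem 1.** *For every separable metric space, $(S)\Rightarrow(R)\Rightarrow(PW)\Rightarrow(F)$. For analytic metric spaces the four conditions are equivalent.*

**Remark 1.** Joint measurability, on which [1] insists, is essential here. Fix $x_0\in X$ and let $S$ be the set of maps $X\to X$ that equal $x_0$ outside a countable set. All these maps are Borel. Every nonempty set in the product $\sigma$-algebra of $X^X$ depends on countably many coordinates and therefore meets $S$. Hence $\bigotimes_x\mathbf P(x,\cdot)$ induces a probability measure on $S$. The map $w(x,s)=s(x)$ has the right laws and is measurable in each variable separately, on any $X$.

*Proof.* The implication $(S)\Rightarrow(R)$ is [1, Proposition 3]. For $(R)\Rightarrow(PW)$ we use the construction in the proof of [1, Theorem 2]. With probability $\alpha$ take a constant map whose value has law $\nu$. Otherwise take a map from a representation of $(\mathbf P-\alpha\nu)/(1-\alpha)$. Almost surely a constant map occurs, and all compositions containing it are constant. The implication $(PW)\Rightarrow(F)$ is immediate.

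For analytic $X$, the implication $(F)\Rightarrow(S)$ follows from Theorem 2 below. □

## 3. DOEBLIN CHAINS WITHOUT RANDOM MAPS

**Theorem 2.** *Every analytic metric space $X$ that is not standard carries a remote Feller transition probability $\mathbf Q$.*

*Consequently, for any $0<\alpha<1$ and any $\nu$, formula (2) defines a Feller transition probability satisfying (1), no power of which has an IFS representation.*

**Remark 2.** We construct compact subsets of the completion of $X$, each having at most one point outside $X$. We then show that any jointly measurable way of drawing from all these sets must sometimes produce a point outside $X$. The game used for this combines the perfect set game of Davis [5] with Harrington's covering game (see [10, Chapter 33]). In addition, the second player names one of the compact sets as the play proceeds.

### 3.1. A game

Let $M$ be the set of pairs $(r,v)$, where $r$ is a finite binary word, possibly empty, and $v\in\mathbb N$. Let $\mathcal R_n$ be the countably infinite set of maps $\{0,1\}^n\to M$. In round $n=0,1,\dots$:

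1. Player I chooses $(r_n,v_n)\in M$ and a clopen set $U_n\subseteq\mathcal C$.
2. Player II then chooses $z_n\in\{0,1\}$ and $p_n\in\mathcal R_n$.

A play determines

$$b=r_0z_0r_1z_1\cdots\in\mathcal C,\qquad v=(v_n)\in\mathcal N,\qquad U=(U_n),\qquad p=(p_n)\in\mathcal R:=\prod_n\mathcal R_n. \tag{3}$$

The winning condition will be specified later. Let $\Pi$ be the space of plays. Let $\Sigma$ be the space of strategies of II, regarded as functions of the moves made so far by I. The spaces $\mathcal R$, $\Pi$ and $\Sigma$ are countable products of countably infinite discrete sets, so each is homeomorphic to $\mathcal N$.

For $p\in\mathcal R$ and $z\in\mathcal C$, define $b(p,z)$ and $v(p,z)$ by inserting $(r_n,v_n)=p_n(z_0,\dots,z_{n-1})$ in (3). Both are continuous in $(p,z)$. The map $z\mapsto b(p,z)$ is injective: if $z$ and $z'$ first differ at index $n$, the two sequences share the word $r_0z_0\cdots r_n$ and differ in the next digit.

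**Proposition 3.** *(i) For every strategy $\tau$ of I there is a $p\in\mathcal R$ with the following property. For each $z\in\mathcal C$, the play in which II answers $\tau$ with the moves $(z_n,p_n)$ has $b=b(p,z)$ and $v=v(p,z)$. In these plays $U_n$ depends only on $z_0,\dots,z_{n-1}$.*

*(ii) There is a continuous injection $d:\Sigma\to\mathcal C$ with the following property. For every $\sigma\in\Sigma$, every $v\in\mathcal N$ and every sequence $U$ of clopen sets, some play in which II follows $\sigma$ produces this $v$, this $U$, and $b=d(\sigma)$.*

*Proof.* (i) Define $p_n$ recursively. Let $p_n(z_0,\dots,z_{n-1})$ be the pair $(r_n,v_n)$ that $\tau$ prescribes after II has played $(z_0,p_0),\dots,(z_{n-1},p_{n-1})$. The assertions follow at once.

(ii) A *situation* consists of a number $n$, the moves of I in the rounds before $n$, and a pair $(v_n,U_n)$. Enumerate the situations by $j\in\mathbb N$.

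Given $\sigma$ and situation $j$, let $\beta=r_0z_0\cdots r_{n-1}z_{n-1}$ be the word built so far. Let $\zeta(r)$ be the digit with which $\sigma$ answers the move $(r,v_n,U_n)$. Define $\omega_j(\sigma)\in\mathcal C$ digit by digit: it begins with $\beta$, and each of its initial segments $\beta r$ is followed by $1-\zeta(r)$. The map $\omega_j$ is continuous.

Let the digit of $d(\sigma)$ in position $2j$ be opposite to that of $\omega_j(\sigma)$. Fill the odd positions using a fixed continuous injection $\Sigma\to\mathcal C$. Then $d$ is a continuous injection, and $d(\sigma)\ne\omega_j(\sigma)$ for all $j$.

Now fix $\sigma$, $v$ and $U$. Suppose that before round $n$ the word $\beta$ is an initial segment of $d(\sigma)$. Let $j$ be the current situation, with the prescribed $(v_n,U_n)$. Let $\beta r$ be the longest common initial segment of $d(\sigma)$ and $\omega_j(\sigma)$. The next digit of $d(\sigma)$ is then $\zeta(r)$. If I plays $(r,v_n,U_n)$, the new word $\beta r\zeta(r)$ is a longer initial segment of $d(\sigma)$. Induction gives the required play. □

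**Proposition 4.** *There is a coanalytic set $\Gamma\subseteq\mathcal C\times\mathcal C$, each of whose sections $\Gamma_a$ has at most one point, with the following property. Let $H\subseteq\mathcal C\times\Pi$ be Borel, and suppose that for every $a$ player II has a strategy that forces the play into $H_a$. Then for some $a$, and some strategy $\sigma$ forcing the play into $H_a$, we have $(a,d(\sigma))\in\Gamma$.*

*Proof.* Let $\mathcal U\subseteq\mathcal C\times(\mathcal C\times\Pi)$ be a universal coanalytic set. The set

$$R=\{(a,\sigma):(a,a,\gamma)\in\mathcal U\text{ for every play }\gamma\text{ in which II follows }\sigma\}$$

is coanalytic, since its complement is a projection of an analytic set. Choose $R^*\subseteq R$ by (D5) and put

$$\Gamma=\{(a,d(\sigma)):(a,\sigma)\in R^*\}.$$

By (D1), $\Gamma$ is coanalytic, and its sections have at most one point.

Given $H$, choose $a$ with $\mathcal U_a=H$. Then $R_a$ is the set of strategies forcing the play into $H_a$. It is nonempty, and we take for $\sigma$ the point of $R^*_a$. □

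### 3.2. A family of compact sets

From now on $X$ is as in Theorem 2 and $E$ is its completion. Thus $X$ is an analytic, non-Borel subset of $E$. The next step uses the familiar comparison of ranks of trees.

**Proposition 5.** *There are a closed set $Y\subseteq\mathcal C\times\mathcal C\times\mathcal N$ and a continuous map $\Psi:\mathcal N\to E$ such that:*

*(i) if $(a,b)\notin\Gamma$ and $(a,b,v)\in Y$, then $\Psi(v)\in X$;*

*(ii) if $(a,b)\in\Gamma$, there is a $v$ with $(a,b,v)\in Y$ and $\Psi(v)\notin X$;*

*(iii) some $v^0$ satisfies $(a,b,v^0)\in Y$ for all $a,b$.*

*Proof.* Let $\varphi:\mathcal N\to E$ be a continuous surjection. By (D3), choose trees $T(a,b)$ that are well-founded exactly when $(a,b)\in\Gamma$, and trees $T'(y)$ that are well-founded exactly when $\varphi(y)\notin X$.

The ranks of the well-founded trees $T'(y)$ have no countable bound. Otherwise $\varphi^{-1}(E\setminus X)$ would be Borel, so $E\setminus X$ would be analytic, and $X$ would be Borel by (D1).

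Identify $\mathcal N$ with the space of pairs $v=(y,e)$, where $y\in\mathcal N$ and $e$ maps finite sequences to finite sequences. Put $\Psi(y,e)=\varphi(y)$ and

$$Y=\{(a,b,(y,e)):e\text{ is increasing from }T(a,b)\text{ to }T'(y)\}.$$

Each pair $t\subsetneq t'$ imposes a clopen condition, so $Y$ is closed.

An increasing map turns an infinite branch of $T(a,b)$ into one of $T'(y)$, which gives (i). For (ii), take a well-founded $T'(y)$ of rank at least that of $T(a,b)$ and apply (D4). For (iii), take $y$ with $\varphi(y)\in X$, fix an infinite branch of $T'(y)$, and let $e(t)$ be its initial segment of the same length as $t$. □

Define

$$F=\{(a,p)\in\mathcal C\times\mathcal R:(a,b(p,z),v(p,z))\in Y\text{ for all }z\in\mathcal C\}.$$

This set is closed, and it is nonempty by Proposition 5(iii). For $q=(a,p)\in F$ put

$$\Phi(q,z)=\Psi(v(p,z)),\qquad K_q=\{\Phi(q,z):z\in\mathcal C\}.$$

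The map $\Phi$ is continuous and $K_q$ is compact. Since $z\mapsto b(p,z)$ is injective and $\Gamma_a$ has at most one point, Proposition 5(i) shows that

$$\text{for each }q\in F,\quad \Phi(q,z)\in X\ \text{ for all but at most one }z. \tag{4}$$

**Proposition 6.** *Let $(S,\mathcal S,\mu)$ be any probability space and let $f:F\times S\to X$ be jointly measurable. Then $\mu(s:f(q,s)\in K_q)=0$ for some $q\in F$.*

*Proof.* Suppose not. Take $\theta$, $\lambda$ and $W:F\times\mathcal C\to E$ from Proposition 1. Let $\rho_q$ be the law of $W(q,\cdot)$ under $\lambda$. Our assumption says that

$$\rho_q(K_q)>0,\qquad q\in F. \tag{5}$$

Regular conditional distributions on Polish spaces can be chosen Borel in a parameter [2, Corollary 7.27.1]. Thus there is a Borel probability kernel $\kappa$ from $F\times E$ to $\mathcal C$ such that, for each $q$, $\kappa(q,x,\cdot)$ is a conditional law of $u\sim\lambda$ given $W(q,u)=x$. In particular, for each $q$ and each $\lambda$-null Borel set $N$,

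$$\kappa\big(q,x,\{u\notin N:W(q,u)=x\}\big)=1\quad\text{for }\rho_q\text{-almost every }x. \tag{6}$$

For $a\in\mathcal C$ we define a game $G_a$, using the notation (3). Call a play *admissible* if $(a,b,v)\in Y$ and $\lambda(U_n)\le4^{-n}$ for all $n$. Player II wins every inadmissible play. An admissible play is won by II exactly when $q=(a,p)$ belongs to $F$ and

$$\kappa\big(q,\Psi(v),\{u\notin\limsup_nU_n:W(q,u)=\Psi(v)\}\big)>0. \tag{7}$$

The left side of (7) is a Borel kernel evaluated on a section of a Borel set. Hence the set $H$ of pairs $(a,\gamma)$ such that II wins the play $\gamma$ of $G_a$ is Borel.

*Step 1: II has a winning strategy in every $G_a$.* By (D6) it suffices to rule out a winning strategy $\tau$ for I. Given such a $\tau$, take $p$ from Proposition 3(i), and consider the plays described there, one for each $z\in\mathcal C$. Player I wins them all, so they are all admissible. Therefore $q=(a,p)\in F$.

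In these plays $U_n$ takes at most $2^n$ values. Their union $V_n$ has $\lambda(V_n)\le2^{-n}$, so $N=\limsup V_n$ is null by the Borel–Cantelli lemma. By (5), the equality in (6) holds at some $x\in K_q$. Write $x=\Psi(v(p,z))$. In the play corresponding to this $z$ we have $\limsup U_n\subseteq N$, so (7) holds and II wins. This contradicts the choice of $\tau$.

*Step 2: choice of a point outside $X$.* By Step 1 and Proposition 4, there are an $a$ and a winning strategy $\sigma$ for II in $G_a$ with $(a,d(\sigma))\in\Gamma$. By Proposition 5(ii), there is a $v$ with $(a,d(\sigma),v)\in Y$ and $x:=\Psi(v)\notin X$. The set

$$L=\{u\in\mathcal C:W(q,u)=x\text{ for some }q\in F\}$$

is analytic. It misses $\theta(S)$, because $f$ takes its values in $X$. By Proposition 1, $\lambda(L)=0$.

*Step 3: covering $L$.* For any positive numbers $\varepsilon_0,\varepsilon_1,\dots$, the set $L$ can be covered by a sequence of clopen sets of measures at most $\varepsilon_0,\varepsilon_1,\dots$. Indeed, take an open superset of $L$ of measure less than $\varepsilon_0$, and write it as a disjoint union of clopen sets $C_i$. Choose $0=i_0<i_1<\cdots$ with $\sum_{i\ge i_k}\lambda(C_i)\le\varepsilon_k$, and use the sets $\bigcup_{i_k\le i<i_{k+1}}C_i$.

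Split $\mathbb N$ into infinitely many infinite sets and apply this along each of them. We obtain clopen sets $U_n$ with

$$\lambda(U_n)\le4^{-n},\qquad L\subseteq\limsup_nU_n. \tag{8}$$

*Step 4: the contradiction.* By Proposition 3(ii), some play in which II follows $\sigma$ produces $b=d(\sigma)$, the sequence $v$ of Step 2, and the sets $U_n$ of (8). This play is admissible and II wins it. By (7) there are $q\in F$ and $u\notin\limsup U_n$ with $W(q,u)=x$. Then $u\in L$, contradicting (8). □

*Proof of Theorem 2.* For $q\in F$ let $m_q$ be the law of $\Phi(q,z)$ when $z$ is a sequence of fair coin tosses. By (4), $m_q$ is a probability measure on $X$ with $m_q(K_q\cap X)=1$.

If $q_k\to q$, then for all but countably many $z$ the points $\Phi(q_k,z)$ and $\Phi(q,z)$ lie in $X$, and $\Phi(q_k,z)\to\Phi(q,z)$. By dominated convergence, $q\mapsto m_q$ is weakly continuous.

By Hurewicz's theorem [13, Theorem 21.18], an analytic set that is not $F_\sigma$ contains a relatively closed copy of $\mathcal N$. Since $F$ is homeomorphic to a closed subset of $\mathcal N$, we may identify $F$ with a closed subset of $X$.

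Dugundji's theorem [6] extends a continuous map from a closed subset of a metric space into a locally convex space to the whole space, with values in the convex hull of the original range. Apply it to $q\mapsto m_q$, in the space of finite signed measures on $X$ with the weak topology. We obtain a weakly continuous family of probability measures $\mathbf Q(x,\cdot)$, $x\in X$, that is, a Feller transition probability, with $\mathbf Q(q,\cdot)=m_q$ on $F$.

Let $w$ be an IFS representation of some $\mathbf R$. Proposition 6, applied to the restriction of $w$ to $F\times S$, gives a $q\in F$ with $\mathbf R(q,K_q\cap X)=0$. Since $\mathbf Q(q,K_q\cap X)=1$, the transition probability $\mathbf Q$ is remote. The last assertion follows from Proposition 2(i). □

**Remark 3.** The Feller property in Theorem 2 cannot be improved to the strong Feller property. Suppose that $X$ is analytic and that $\mathbf P(\cdot,A)$ is continuous for every $A\in\mathcal B$. Some $\sigma$-compact set $X_0$ has $\mathbf P(x,X_0)=1$ for all $x$ in a countable dense set, and hence for all $x$. The randomization lemma [12, Lemma 3.22] requires only the target space to be standard, so it gives an IFS representation.

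**Remark 4.** Let $X$ be analytic, let $\mathbf P$ satisfy (1), and let $\pi$ be its stationary distribution. Choose a $\sigma$-compact set $B_0$ with $\pi(B_0)=1$, and put $B_{n+1}=\{x\in B_n:\mathbf P(x,B_n)=1\}$. Then $\bigcap B_n$ is standard, absorbing, and of full measure for $\pi$ and $\nu$. The sample of size $N!$ in [1, Theorem 2] can be constructed there. What Theorem 2 excludes is a construction covering all initial states.

**Remark 5.** Theorem 1 has the following consequence. Let $B$ be a Borel set of pairs $(m,y)$, where $m$ is a non-atomic probability measure on $\mathcal C$ and $y\in\mathcal C$. If $m(B_m)=1$ for every such $m$, then $X=\bigcup_mB_m$ has countable complement.

Indeed, $X$ is analytic. Given $\mathbf P$ on $X$, apply the randomization lemma with target $\mathcal C$. Keep the value $w(x,s)$ if it is an atom of $\mathbf P(x,\cdot)$, or if it lies in $B_m$ for the normalized non-atomic part $m$ of $\mathbf P(x,\cdot)$. Otherwise replace it by a fixed point of $X$. This proves (R), so $X$ is Borel. Its complement is a Borel set that is null for every non-atomic measure, and is therefore countable.

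Taking for $B_m$ the sequences that are $n$-random for $m$ recovers the theorem of Reimann and Slaman [19]. They also showed that no fixed finite number of iterations of the power set of $\mathbb N$ suffices to prove their theorem for all $n$. One should therefore not expect an elementary proof of Theorem 1.

## 4. EXAMPLES

We first give a remote transition probability that needs no games. It simply resamples one coordinate.

**Example 1.** Let $I=[0,1)$, with Lebesgue measure $\ell$. Let $\mathcal U\subseteq\mathcal C\times(\mathcal C\times I\times I)$ be either a universal analytic set or a universal coanalytic set. Put

$$A=\{(c,t,y):(c,c,t,y)\in\mathcal U\},\qquad D=\{(c,t):\ell(A_{c,t})=1\},$$

$$X=\big(A\cap(D\times I)\big)\cup\big(D\times\{2\}\big).$$

The points at which the section of an analytic set has measure greater than a given number form an analytic set [13, Theorem 29.26]. Hence $D$ and $X$ are analytic in the first case and coanalytic in the second. Let $\mathbf Q$ keep $(c,t)$ and draw the last coordinate from $\ell$. We claim that $\mathbf Q$ is remote.

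Suppose not. Then there is an IFS representation $w$ of some transition probability such that, for each $(c,t)\in D$, the point $w((c,t,2),s)$ lies in $\{(c,t)\}\times I$ with positive probability. By Proposition 1, write $w((c,t,2),s)=W(c,t,\theta(s))$, with $W$ Borel on $\mathcal C\times I\times\mathcal C$. Let

$$G=\{(c,t,u):W(c,t,u)\in\{(c,t)\}\times I\}.$$

Replace each $\lambda$-null section $G_{c,t}$ by $\mathcal C$. The set $G$ remains Borel, and nothing changes over $D$.

Choose a Borel map $h:I\to\mathcal C$ carrying $\ell$ to $\lambda$, and put $h_r(t)=h(t+r\bmod1)$. By Fubini's theorem, for each $c$ the set

$$J(c,r)=\{t:(c,t,h_r(t))\in G\}$$

has positive measure for a set of $r$ of positive measure. A Borel set with sections of positive measure contains the graph of a Borel function [13, Corollary 18.7]. So there is a Borel function $r(c)$ with $\ell(J(c,r(c)))>0$ for all $c$.

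Let $g(c,t)$ be the last coordinate of $W(c,t,h_{r(c)}(t))$, and choose $c$ such that

$$\mathcal U_c=\{(c',t,y):y\ne g(c',t)\}.$$

Then $A_{c,t}=I\setminus\{g(c,t)\}$, so $(c,t)\in D$ for every $t$. For $t\in J:=J(c,r(c))$ we get

$$W(c,t,h_{r(c)}(t))=(c,t,g(c,t))\notin X.$$

Thus the analytic set $h_{r(c)}(J)$ misses $\theta(S)$ and is $\lambda$-null. But its measure is at least $\ell(J)>0$. This contradiction proves the claim.

With an additional axiom the example can be transferred to other spaces. Recall that the projective sets are obtained from Borel sets by finitely many projections and complementations. Projective determinacy is (D6) for projective winning sets.

**Theorem 3.** *Assume projective determinacy. For a projective subset $X$ of a Polish space, conditions (S), (R) and (PW) are equivalent.*

*Proof.* Let $X$ be projective and not Borel. By Theorem 1, Proposition 2 and Example 1, it suffices to find in $X$ a relatively Borel copy of one of the two spaces of Example 1. Up to Borel isomorphism, $X$ and these two spaces are subsets of $\mathcal C$. If $X$ is not coanalytic, let $A\subseteq\mathcal C$ be the analytic one. Otherwise $X$ is not analytic, by (D1), and we let $A$ be the coanalytic one.

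We use a device of Harrington (see [20]). Let $A^*\subseteq\{0,1,2,3\}^{\mathbb N}$ consist of the sequences that are eventually equal to $2$, together with those that become an element of $A$ when all digits $2$ and $3$ are deleted. Then $A^*$ belongs to the same class as $A$.

Under projective determinacy, Wadge's lemma [13, Theorem 21.14] holds for projective sets: either $A^*$ is a continuous preimage of $X$, or $X$ is a continuous preimage of the complement of $A^*$. Our choice of $A$ excludes the second alternative. So $A^*=g^{-1}(X)$ for a continuous $g$.

For every finite word $t$ we have $g(t22\cdots)\in X$ and $g(t33\cdots)\notin X$. Hence the words $t0$ and $t1$ can be extended by digits $2$ and $3$ to finite words whose cylinders have disjoint images under $g$. Starting from the empty word and repeating this, we obtain a continuous map $\iota:\mathcal C\to\{0,1,2,3\}^{\mathbb N}$ such that $g\circ\iota$ is injective, and deleting the digits $2$ and $3$ from $\iota(z)$ leaves $z$.

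Thus $g\circ\iota$ maps $A$ homeomorphically onto $X\cap g(\iota(\mathcal C))$, which is closed in $X$. □

The last example shows that some hypothesis on $X$ is needed in Theorem 1.

**Example 2.** There are uncountable sets $X\subseteq\mathbb R$ that are null for every non-atomic Borel probability measure; see [16]. Such a set is universally measurable and not standard, and every probability measure on it is purely atomic.

Given $\mathbf P$ on $X$, let $w:X\times(0,1)\to\mathbb R$ be its jointly measurable quantile function, as in [1, Proposition 3]. The set of $(x,s)$ for which $w(x,s)$ is an atom of $\mathbf P(x,\cdot)$ is jointly measurable. Its $x$-sections have measure one, and on it $w$ takes values in $X$. Redefining $w$ elsewhere as a fixed point of $X$ gives an IFS representation. So (R) and (PW) hold, while (S) fails.

Under the axiom of constructibility there is an uncountable coanalytic subset of $\mathbb R$ with no nonempty perfect subset [10, Chapter 25], and it is a set of this kind. Hence ZFC, if consistent, does not prove the equivalence in Theorem 1 for coanalytic spaces, and Theorem 3 requires an axiom beyond ZFC.

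## REFERENCES

[1] K. B. Athreya and Ö. Stenflo, Perfect sampling for Doeblin chains, *Sankhyā*, **65** (2003) 763–777. (We use the numbering of the preprint.)

[2] D. P. Bertsekas and S. E. Shreve, *Stochastic optimal control: the discrete time case*, Academic Press, New York, 1978.

[3] D. Blackwell and C. Ryll-Nardzewski, Non-existence of everywhere proper conditional distributions, *Ann. Math. Statist.*, **34** (1963) 223–225.

[4] R. M. Blumenthal and H. H. Corson, On continuous collections of measures, *Ann. Inst. Fourier*, **20** (1970) 193–199.

[5] M. Davis, Infinite games of perfect information, in *Advances in game theory*, Princeton University Press, 1964, 85–101.

[6] J. Dugundji, An extension of Tietze's theorem, *Pacific J. Math.*, **1** (1951) 353–367.

[7] S. G. Foss and R. L. Tweedie, Perfect simulation and backward coupling, *Comm. Statist. Stochastic Models*, **14** (1998) 187–203.

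[8] G. R. Grimmett and M. Holmes, Coalescence in Markov chains, arXiv:2510.13572.

[9] L. Harrington, Analytic determinacy and $0^\#$, *J. Symbolic Logic*, **43** (1978) 685–693.

[10] T. Jech, *Set theory*, third edition, Springer-Verlag, Berlin, 2003.

[11] J. Jost, M. Kell and C. S. Rodrigues, Representation of Markov chains by random maps: existence and regularity conditions, arXiv:1207.5003.

[12] O. Kallenberg, *Foundations of modern probability*, second edition, Springer-Verlag, New York, 2002.

[13] A. S. Kechris, *Classical descriptive set theory*, Springer-Verlag, New York, 1995.

[14] Y. Kifer, *Ergodic theory of random transformations*, Birkhäuser, Boston, 1986.

[15] D. A. Martin, Borel determinacy, *Ann. of Math.*, **102** (1975) 363–371.

[16] A. W. Miller, Special subsets of the real line, in *Handbook of set-theoretic topology*, North-Holland, Amsterdam, 1984, 201–233.

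[17] D. J. Murdoch and P. J. Green, Exact sampling from a continuous state space, *Scand. J. Statist.*, **25** (1998) 483–502.

[18] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms*, **9** (1996) 223–252.

[19] J. Reimann and T. A. Slaman, Effective randomness for continuous measures, *J. Amer. Math. Soc.*, **35** (2022) 467–512.

[20] J. R. Steel, Analytic sets and Borel isomorphisms, *Fund. Math.*, **108** (1980) 83–88.
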